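# Rigidity Modulo $q$ in Two-Charge Ensembles on the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider logarithmically repelling particles of charges $1$ and $q$ on the circle, where $q\ge2$ is an integer, at inverse temperature $b$. The total charge is fixed, and the fugacity is scaled so that both species keep a positive density. We prove that if $bq^2>4$ then, in every subsequential bulk limit, the charge $1$ particles outside a bounded interval determine the number of charge $1$ particles inside it modulo $q$. The other species is not observed. Nothing further is determined: the conditional law is equivalent to a Poisson process conditioned on this residue. The number variance of the charge $1$ particles is at least linear. For the charges $1$ and $2$ of Shum and Sinclair, the result covers every temperature below the solvable one. We do not decide whether the residue is determined when $bq^2\le4$.

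**MSC:** 60G55, 60B20, 82B21

**Keywords:** two-charge ensemble, log-gas, rigidity, DLR equations, loop equations

In the two-charge ensemble of Shum and Sinclair [16], particles of charges $1$ and $2$ share a total charge $N$, so the number of charge $1$ particles has the parity of $N$. At the solvable inverse temperature $b=1$ and fixed fugacity, they show that this number converges to a Poisson variable conditioned on its parity. When the fugacity is proportional to $N$, it is asymptotically Gaussian with variance of order $N$.

These results suggest a stronger statement. In the bulk limit the circle becomes a line and $N$ disappears, so the parity constraint looks like a finite size effect. One might then expect that, at any temperature, the charge $1$ particles in a window can take any configuration, whatever the charge $1$ particles outside are doing.

We show that this fails for every $b>1$. The linear lower bound on the variance persists, but the parity constraint survives the limit and holds in every window: the parity inside can be read from the charge $1$ particles outside. The same happens modulo $q$ for charges $1$ and $q$ when $bq^2>4$.

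A point process is *number rigid* if its points outside a bounded set determine how many lie inside [8]. This is known for the Pfaffian sine processes [2] and for $\mathrm{Sine}_\beta$ [3, 5]. The usual method rests on linear statistics of small variance (see [13]). Here the count is not rigid and its variance is large, so we recover the residue from a nonlinear statistic. No exact solvability is used.

## 1. The Model

Fix an integer $q\ge2$ and numbers $b,z>0$. Place $L$ *light* particles of charge $1$ and $M$ *heavy* particles of charge $q$ on $\mathbb R/N\mathbb Z$. Write $x_i$ and $q_i$ for their positions and charges. The ensemble is the probability measure proportional to
$$
\sum_{L+qM=N}\frac{z^L}{L!\,M!}\prod_{i<j}\Big|\frac N\pi\sin\frac{\pi(x_i-x_j)}N\Big|^{bq_iq_j}\,d\mathbf x .
$$
On the unit circle this corresponds to the fugacity $X=z(N/2\pi)^{(q-1)(1/q+b/2)}$. For $q=2$, $b=1$ and $z=2\pi r$, it is the ensemble of [16] with $X=Nr$.

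Let $\xi$ and $\zeta$ be the counting measures of the light and heavy particles, extended periodically to $\mathbb R$. A *bulk limit* is a subsequential limit in law of $(\xi,\zeta)$ as $N\to\infty$. Put
$$
\mu=\xi+q\zeta,\qquad H(x)=\int(\mathbf 1_{t\le x}-\mathbf 1_{t\le0})\,d\mu(t)-x .
$$
We call a translation invariant law of $(\xi,\zeta)$ on $\mathbb R$ an *admissible state* if it has the following two properties.

**(A1)** $Ee^{t\mu([0,1])}<\infty$ for all $t$, and $EH(x)^2\le C_\delta(1+|x|)^\delta$ for all $\delta>0$.

**(A2)** Let $W$ be a bounded interval. Given the configuration outside $W$ and given $\mu(W)=n$, the particles in $W$ have law proportional to
$$
\sum_{L+qM=n}\frac{z^L}{L!\,M!}\prod_{i<j}|x_i-x_j|^{bq_iq_j}\prod_ie^{bq_iV_W(x_i)}\,d\mathbf x,
\qquad V_W'(x)=\lim_{T\to\infty}\int_{[-T,T]\setminus W}\frac{d\mu(t)}{x-t}.
$$

By (A1) and the ergodic theorem, almost surely $H(t)=o(|t|)$ and $\int|H(t)|(1+t^2)^{-1}dt<\infty$. Integration by parts then shows that the limit in (A2) exists.

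**Theorem 1.1.** *For all $q,b,z$ as above, the ensembles are tight and every bulk limit is admissible. Almost every ergodic component of an admissible state is admissible.*

We will not need to know whether the bulk limit is unique.

## 2. Global Statistics

The total charge in a long interval fluctuates very little. The light particles alone behave differently.

**Theorem 2.1.** *In every admissible state there is $c>0$ such that $\operatorname{var}\xi([0,R])\ge cR$ for all $R\ge q$.*

With such a variance one expects the characteristic function of the count to decay exponentially in $R$. We look at it at one special angle. Set
$$
\omega=\frac{2\pi}q,\qquad\Delta=\frac2{bq^2}.
$$
A *step* is a smooth real function $\sigma$ equal to $0$ near $-\infty$ and to $1$ near $+\infty$. Define
$$
O_\sigma(x)=\exp\Big(i\omega\int\big(\sigma(x-t)-\mathbf 1_{t\le0}\big)\,d\xi(t)-i\omega x\Big),\qquad G_\sigma(x)=E\big[O_\sigma(x)\overline{O_\sigma(0)}\big].
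$$
Up to a deterministic phase, $G_\sigma(x)$ is the characteristic function at $\omega$ of a smoothed count of the light particles between $0$ and $x$.

**Theorem 2.2.** *Consider an ergodic admissible state.*

1. *If $bq^2>4$, then for each step $\sigma$ there is $c_\sigma\ge0$ such that, for all $F\in C_c^\infty(\mathbb R)$,*
$$
\lim_{R\to\infty}R^{2\Delta}\int F(t)\,G_\sigma(Rt)\,dt=c_\sigma\int F(t)\,|t|^{-2\Delta}\,dt .
$$
*Moreover $c_\sigma>0$ for some $\sigma$.*

2. *If $bq^2\le4$, then $\int F(t)G_\sigma(Rt)\,dt=O(R^{-\alpha})$ for every step $\sigma$, every $F\in C_c^\infty(\mathbb R)$ and every $\alpha<1$.*

The heuristic is that $e^{i\omega H}$ does not see the heavy particles, while $H$ resembles a Gaussian field with increments of variance $\frac{2}{b\pi^2}\log|x|$. Averaging $O_\sigma$ over a length $R$ should therefore leave a signal of size $R^{-\Delta}$ and noise of size $R^{-1/2}$. The signal dominates when $bq^2>4$.

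## 3. Local Statistics

Our main result is that this signal reveals the residue.

**Theorem 3.1.** *Let $bq^2>4$. In every admissible state, and so in every bulk limit, and for every bounded interval $W$, the residue of $\xi(W)$ modulo $q$ is almost surely a measurable function of $\xi|_{W^c}$.*

The conclusion cannot be strengthened.

**Corollary 3.2.** *Under the same hypotheses, the conditional law of $\xi|_W$ given $\xi|_{W^c}$ is almost surely mutually absolutely continuous with respect to the law of a unit rate Poisson process on $W$ conditioned to have that residue.*

For $q=2$ the hypothesis is $b>1$, with no restriction on $z$. The ensemble solved in [16] thus lies at the endpoint of our range. Part 2 of Theorem 2.2 shows that the statistic we use has no power law advantage over the noise when $bq^2\le4$. We expect the residue to be undetermined there, but we have not proved this.

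## 4. Acknowledgments

The circular model with charges $1$ and $2$ is due to Forrester [6], and the versions with a fugacity to Rider, Sinclair and Xu [15] and to Shum and Sinclair [16]. Treating a heavy particle as a confluent group of light ones is basic to those papers, and it suggested Lemma 5.4.

The closest phenomenon we know is an example of Peres and Sly [14], built from perturbed lattice pairs, in which deleting one point is detectable and deleting two is not. Klatt and Last [12] obtain rigidity with large fluctuations from hyperplane intersections. In the present model the light particles have no built-in grouping or geometric constraint.

Several ideas in the proofs are borrowed.

- Loop equations for log-gases go back to Johansson [10]. The way Section 5.1 extracts moments from them follows Bourgade, Mody and Pain [1].
- The derivation of (A2) follows Dereudre, Hardy, Leblé and Maïda [5].
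- Theorem 2.1 is in the spirit of Dereudre and Flimmel [4].
- The exponent $2\Delta$ is the one predicted by Haldane's harmonic fluid picture [9].
- Our $L^2$ approximation is modeled on imaginary multiplicative chaos [11]. Recovering information about a field from its phase is the subject of Garban and Sepúlveda [7].

## 5. Proofs

For a smooth function $u$, write $D_u=\sum_iu(x_i)\partial_{x_i}$. We also use the signed measure
$$
\rho=\sum_i\big(1-\tfrac12bq_i^2\big)\delta_{x_i},\qquad|\rho|\le C\mu .
$$

### 5.1 The Proof of Theorem 1.1

Let $c_N(x)=\frac\pi N\cot\frac{\pi x}N$. Move all particles along the flow of a periodic $u$ and differentiate at time $0$. For smooth $F$ this gives
$$
E[D_uF+\mathcal L_uF]=0,\qquad\mathcal L_u=\int u'\,d\rho+\frac b2\iint\big(u(x)-u(y)\big)c_N(x-y)\,d\mu(x)\,d\mu(y).\tag{5.1}
$$
By linearity $u$ may be complex. Take $u(x)=c_N(x-i\eta)$ with $1\le\eta\le N$, and put $S=\int u\,d\mu$ and $P=\operatorname{Im}S$. Then $ES=i\pi$, $|u|\le C/\eta$ and $|u'|\le\eta^{-1}\operatorname{Im}u$. The addition formula for the cotangent gives
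$$
\mathcal L_u=\int u'\,d\rho-\frac b2(S-i\pi)(S+i\pi).
$$
We have $|\int u'd\rho|\le CP/\eta$ and $|D_u\overline S|+|D_uP|\le CP/\eta^2$. Apply (5.1) to $F=\overline{(S-i\pi)}\,e^{tP}$, with $t\ge0$, and take imaginary parts:
$$
E\big[|S-i\pi|^2(P+\pi)e^{tP}\big]\le C_t\,E\big[\big(\eta^{-1}|S-i\pi|+\eta^{-2}\big)Pe^{tP}\big].
$$
Absorbing the first term on the right,
$$
E\big[|S-i\pi|^2(P+\pi)e^{tP}\big]\le C_t\,\eta^{-2}E\big[Pe^{tP}\big].\tag{5.2}
$$

For $\eta=1$ we have $|S-i\pi|\ge|P-\pi|$ and $P\ge c\,\mu([0,1])$. So (5.2) bounds all exponential moments of $\mu([0,1])$, uniformly in $N$. This gives tightness.

Now let $t=0$ and $p_k=\int e^{-2\pi ikx/N}d\mu$. Rotation invariance and (5.2) give
$$
\frac{4\pi^2}{N^2}\sum_{k\ge1}e^{-4\pi k\eta/N}E|p_k|^2=E|S-i\pi|^2\le C\eta^{-2}.
$$
Hence $\sum_{k\le K}E|p_k|^2\le CK^2$ for $1\le K\le N$. In the identity
$$
EH(x)^2=\frac2{\pi^2}\sum_{k\ge1}\frac{\sin^2(\pi kx/N)}{k^2}E|p_k|^2,
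$$
the terms $k\le N$ therefore contribute at most $C\log(2+|x|)$, by dyadic summation. The terms $k>N$ contribute at most $C\int_0^1EH(t)^2dt\le C$. Thus $EH(x)^2\le C\log(2+|x|)$ uniformly in $N$. Bulk limits are translation invariant, and Fatou's lemma gives (A1).

For (A2), let $W=[-w,w]$ and $2w<T<N/2$. Writing $d\mu=dt+dH$ and integrating by parts,
$$
\sup_{x\in W}\Big|\int_{T<|t|\le N/2}c_N(x-t)\,d\mu(t)\Big|\le C_W\Big(\frac{1+|H(T)|+|H(-T)|}T+\int_{|t|>T}\frac{|H(t)|}{t^2}\,dt\Big).
$$
The right side is $O(T^{-1/2})$ in $L^2$. So ignoring the particles outside $[-T,T]$ changes the conditional law in $W$ by $O(T^{-1/2})$ in expected total variation, uniformly in $N$. The same bound holds for the kernel in (A2) under a bulk limit.

For fixed $T$, apply the truncated kernels to a bounded continuous local function. The results converge along any convergent sequence of configurations whose limit has no particle at $\pm w$ or $\pm T$. This condition holds almost surely, by translation invariance. Letting $N\to\infty$ and then $T\to\infty$ proves (A2).

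Finally, consider any admissible state. Invariant events agree almost surely with events determined outside $W$. So conditioning on the invariant $\sigma$-field preserves (A2), which amounts to countably many identities. The exponential moments and the sums $\sum_j2^{-j\delta}EH(2^j)^2$ are finite in almost every ergodic component. Translation invariance and the binary expansion of $x$ then give (A1) in that component. ∎

### 5.2 The Proof of Theorem 2.1

Let $W_j=[jq,(j+1)q)$ and $n_j=\mu(W_j)$. Let $\mathcal G_j$ be generated by $n_j$ and the configuration outside $W_j$, and put
$$
U_j=\xi(W_j)-E[\xi(W_j)\mid\mathcal G_j].
$$
Since $En_0=q$, the event $n_0\ge q$ has positive probability. Hence $EU_0^2>0$ by (A2).

Let $|i-j|\ge2$. Changing the configuration in $W_i$ at fixed $n_i$ changes $V'_{W_j}$ by at most $Cn_i|i-j|^{-2}$. It therefore changes $U_j$ by at most $Cn_in_j^2|i-j|^{-2}$. As $E[U_i\mid\mathcal G_i]=0$ and $|U_i|\le n_i$, we get $|EU_iU_j|\le C|i-j|^{-2}$.

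Put $m=\lfloor R/q\rfloor$ and $U=U_0+\dots+U_{m-1}$. Then $EU^2\le Cm$. Each $\xi([0,R])-U_j$ is $\mathcal G_j$-measurable, so $\operatorname{cov}(\xi([0,R]),U)=m\,EU_0^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

### 5.3 The Proof of Theorem 2.2

Fix an ergodic admissible state. If $2\Delta<1$ let $\alpha=2\Delta$, and otherwise let $\alpha\in(0,1)$ be arbitrary. Fix $0<\delta<\min(1-\alpha,\frac14)$. By (A1) and interpolation with the trivial bound $\|H(x)\|_4\le C(1+|x|)$, there is $p>1$ such that
$$
\|H(x)\|_{2p}\le C(1+|x|)^{\delta/2}.
$$
Let $p'$ be the conjugate exponent.

For a function $A$ of the configuration, $A(x)$ denotes its value on the configuration translated by $-x$. Let $\mathcal F_w$ be generated by the particles in $(-w,w)$. We call $A$ *local* if it is $\mathcal F_w$-measurable for some $w$. A local function is *smooth* if it is bounded and $C^1$ in the positions, with uniformly bounded partial derivatives. The functions $e^{i\xi(f)+i\zeta(g)}$, with real $f,g\in C_c^\infty(-w,w)$, are smooth and span a dense subspace of $L^{p'}(\mathcal F_w)$.

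**A corrected average of $H$.** Fix an even smooth $v$ with $\mathbf 1_{[-1,1]}\le v\le\mathbf 1_{[-2,2]}$, and let $v_s(t)=v(t/s)$. With $\mathcal Hf(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{f(y)}{x-y}dy$, define
$$
\varphi_s(t)=\frac{\mathcal Hv_s(t)}{\pi t},\qquad\psi_s(t)=\frac{v_s(t)-1}{b\pi^2t}.
$$
Then $\varphi_s(t)=s^{-1}\varphi_1(t/s)$ is smooth and even, and $|\varphi_1|+|t\varphi_1'|\le C(1+t^2)^{-1}$. Also
$$
s\partial_s\varphi_s=-\frac{(\mathcal Hv_s)'}\pi,\qquad s\partial_s\psi_s=-\frac{v_s'}{b\pi^2},\qquad\int\varphi_s=1,\qquad\int\varphi_sv_s=\frac12.\tag{5.3}
$$
The last two identities follow from Cauchy's theorem in the upper half plane, applied to $(v+i\mathcal Hv)^j/t$ for $j=1,2$. We let $\varphi_0$ be the unit mass at $0$.

Fix a step $\chi$ with $\chi'$ even and supported in $(-1,1)$, and put $h=\chi'*H$. For $s\ge1$ set
$$
\Lambda_s^0=\int(\varphi_s-\chi')H\,dt,\qquad\Lambda_s=\Lambda_s^0+\int\psi_s\,d\rho .
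$$
The last term absorbs the fluctuations in the proportion of the two species, for which we have no quantitative upper bound.

That term is defined as the $L^2$ limit of $\int(\psi_s-\psi_T)\,d\rho$ as $T\to\infty$. Indeed, $\psi_s-\psi_T$ has integral zero, and $|\widehat\psi_T(k)|\le C(1+T|k|)^{-1}$. The spectral measure of $\rho$ integrates $(1+k^2)^{-1}$. Dominated convergence therefore gives both the existence of the limit and
$$
\Big\|\int\psi_s\,d\rho\Big\|_2\longrightarrow0\qquad(s\to\infty).\tag{5.4}
$$
We fix a sequence of $T$ along which the convergence is almost sure. Since $|\psi_T'(t)|\le Ct^{-2}\mathbf 1_{|t|\ge T}$, convergence then holds for all translates and local modifications of the configuration too. For bounded $u$ we have the absolutely convergent formulas
$$
D_u\Lambda_s=-\int(\varphi_s-\chi')u\,d\mu+\int\psi_s'u\,d\rho,\qquad\partial_x\Lambda_s(x)=-D_1\Lambda_s(x),\tag{5.5}
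$$
and likewise for $\Lambda_s^0$, without the term in $\rho$.

Let $u\in C_c^\infty$. Apply (A2) on an interval containing the support of $u$ in its interior. We obtain $E[D_uF+\mathcal L_uF]=0$ whenever $F$ is $C^1$ in the positions and both terms are integrable. Now
$$
\mathcal L_u=\int u'\,d\rho+\frac b2\lim_{T\to\infty}\iint\frac{u(x)-u(y)}{x-y}\,v_T(x)v_T(y)\,d\mu(x)\,d\mu(y).\tag{5.6}
$$

For $1\le\ell\le s$, errors will be measured by
$$
\mathcal E_{\ell,s}=\frac{(1+Y_\ell)^2}s+\int\frac{d\mu(t)}{(1+|t|)(s+|t|)},\qquad Y_\ell=\int\frac{|H(\ell t)|}{1+t^2}\,dt .
$$
Minkowski's inequality gives $\|\mathcal E_{\ell,s}\|_p\le Cs^{-1+\delta}$.

**Lemma 5.1.** *Let $1\le\ell\le s$, and let $u$ be smooth with $|u|\le2$ and $|u'|\le2\|v'\|_\infty/s$. Then, with deterministic implied constants,*
$$
s\partial_s\Lambda_s=-\frac{\mathcal L_{v_s}}{b\pi^2}+O(\mathcal E_{s,s}),\qquad D_{u-u(0)}\Lambda_\ell=u(0)-\int\varphi_\ell u+O(\mathcal E_{\ell,s}).
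$$
*The second formula also holds for $\Lambda_\ell^0$.*

*Proof.* Substitute $d\mu=dt+dH$ in (5.6), with $u=v_s$, and integrate by parts. The term without $H$ vanishes by parity. The terms linear in $H$ converge to $b\pi\int(\mathcal Hv_s)'H$. The quadratic term converges to
$$
\frac b{2s}\iint\partial_x\partial_y\Big(\frac{v(x)-v(y)}{x-y}\Big)H(sx)H(sy)\,dx\,dy .
$$
The mixed derivative is bounded by $C(1+x^2)^{-1}(1+y^2)^{-1}$. The same bound holds with the cutoffs inserted, uniformly in large $T$, which justifies the limit. The quadratic term is thus $O(Y_s^2/s)$, and (5.3) gives the first formula.

Let $\tilde u=u-u(0)$, so that $|\tilde u(t)|\le C\min(1,|t|/s)$. In (5.5),
$$
-\int\varphi_\ell\tilde u\,d\mu=u(0)-\int\varphi_\ell u\,dt+\int(\varphi_\ell\tilde u)'H\,dt,
$$
and the last integral is $O(Y_\ell/s)$. The terms with $\chi'$ and $\psi_\ell'$ are bounded by a constant times the integral in the definition of $\mathcal E_{\ell,s}$. ∎

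**Differential equations in the scale.** Say that $A$ has *type $0$* if it is smooth and local. For $\ell\ge1$, say that it has *type $\ell$* if it is $e^{i\omega\Lambda_\ell}$ or $e^{i\omega\Lambda_\ell^0}$. For $A$ of type $m$ and $s\ge\max(1,m)$, put
$$
B_s=Ae^{-i\omega\Lambda_s},\qquad\gamma=\frac\omega{b\pi^2},\qquad\text{so that }\gamma\omega=2\Delta .
$$
Lemma 5.1 and the decomposition $D_u=u(0)D_1+D_{u-u(0)}$ give
$$
\begin{aligned}
s\partial_sB_s&=i\gamma\mathcal L_{v_s}B_s+\text{error},\\
D_uB_s&=-u(0)\,\partial_xB_s(x)\big|_{x=0}-i\omega B_s\int(\varphi_m-\varphi_s)u+\text{error}.
\end{aligned}\tag{5.7}
$$
The errors are $O(s^{-1+\delta})$ in $L^1$. The constant depends on $A$ if $m=0$, and is uniform over $m\ge1$. The derivatives of $B_s(x)$ in $s$ and $x$ are locally bounded in $L^1$, so we may differentiate under the expectation.

For $0\le\theta\le1$ let $\lambda_\theta=(\varphi_\theta-\varphi_1)*v$. This function is even, $\lambda_\theta\to\lambda_0$ pointwise as $\theta\to0$, and
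$$
|\lambda_\theta(t)|+|\lambda_\theta'(t)|\le\frac C{1+t^2},\qquad\lambda_\theta(0)=\frac12+O(\theta).\tag{5.8}
$$
Take expectations in the first line of (5.7), integrate by parts, and use the second line with $u=v_s$. The translation derivative has mean zero, so
$$
s\partial_sEB_s=-2\Delta\,\lambda_{m/s}(0)\,EB_s+O(s^{-1+\delta}).\tag{5.9}
$$

For the two-point version, define
$$
a_m(s,d)=\lambda_{m/s}(0)-\lambda_{m/s}(d/s),\qquad k_m(s,d)=\exp\Big(-2\Delta\int_s^\infty a_m(t,d)\frac{dt}t\Big).
$$
Note that $k_m(s,d)=k_{m/s}(1,d/s)$. By (5.8), $a_m(t,d)$ is $O(|d|/t)$ for $t\ge|d|$, and is $\frac12+O(m/t+t^2/d^2)$ for $t\le|d|$. Hence
$$
k_m(s,d)\le C(1+|d|/s)^{-\Delta},\qquad|\partial_dk_m(s,d)|\le\frac Cs\,k_m(s,d).\tag{5.10}
$$
Splitting the integral at $t=|d|$ and using dominated convergence, we also find constants $c_0,c_1>0$ with
$$
k_j(1,d)\sim c_j|d|^{-\Delta}\qquad(|d|\to\infty,\ j=0,1).\tag{5.11}
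$$

**Lemma 5.2.** *Let $A$ and $\tilde A$ have types $m$ and $\tilde m$, and put*
$$
G(d)=E\big[A(d)\overline{\tilde A(0)}\,e^{i\omega(h(d)-h(0))}\big],\qquad\Gamma_s(d)=E\big[B_s(d)\overline{\tilde B_s(0)}\big],\qquad K_s(d)=k_m(s,d)\,k_{\tilde m}(s,d).
$$
*For $F\in C_c^\infty$ and $\max(1,m,\tilde m)\le s\le R$,*
$$
\Big|\int F(t)\big(G-K_s\Gamma_s\big)(Rt)\,dt\Big|\le CR^{-\alpha}s^{\alpha-1+\delta}.
$$
*The constant may depend on $F$ and on any function of type $0$ involved, but not on $s$, $R$ or the positive types.*

*Proof.* Let $u=v_s(\cdot-d)-v_s$. By (5.7) and integration by parts,
$$
s\partial_s\Gamma_s(d)=-i\gamma\,E\,D_u\big[B_s(d)\overline{\tilde B_s(0)}\big]+O(s^{-1+\delta}).
$$
We have $u(d)=-u(0)=1-v_s(d)$. The function $(\varphi_m-\varphi_s)*u$ equals $a_m(s,d)$ at $d$ and $-a_m(s,d)$ at $0$. The second line of (5.7), used at both points, gives
$$
s\partial_s\Gamma_s=-2\Delta(a_m+a_{\tilde m})\Gamma_s+2i\gamma(1-v_s)\,\partial_d\Gamma_s+O(s^{-1+\delta}),
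$$
uniformly in $d$. The factor $K_s$ removes the first term:
$$
s\partial_s(K_s\Gamma_s)=2i\gamma K_s(1-v_s)\,\partial_d\Gamma_s+O(s^{-1+\delta}K_s).
$$

Integrate this against $R^{-1}F(d/R)$, and move $\partial_d$ off the bounded function $\Gamma_s$. If $s\le R$, then (5.10) and $K_s\le C(s/|d|)^\alpha$ bound the result by $Cs^{-1+\delta}(s/R)^\alpha$. If $s\ge R$, then $|1-v_s(d)|\le CR/s$ on the support, and the bound is $Cs^{-1+\delta}$.

As $s\to\infty$ with $d$ fixed, $K_s(d)\to1$. Also
$$
\Lambda_s(d)-\Lambda_s(0)+h(d)-h(0)=\int\big(\varphi_s(t-d)-\varphi_s(t)\big)H\,dt+\int\big(\psi_s(t-d)-\psi_s(t)\big)\,d\rho
$$
tends to $0$ in $L^1$. So $K_s\Gamma_s\to G$ boundedly. Integrating our bounds against $ds/s$ proves the lemma, since $\alpha+\delta<1$. ∎

We apply this to
$$
A_\sigma=O_\sigma(0)e^{-i\omega h(0)}=\prod_{t\in\xi}e^{i\omega(\sigma-\chi)(-t)}\prod_{y\in\zeta}e^{-2\pi i\chi(-y)} .
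$$
The second equality uses $q\omega=2\pi$. It shows that $A_\sigma$ is smooth and local, and that $A_\sigma(x)e^{i\omega h(x)}=O_\sigma(x)$. Thus $G=G_\sigma$ when $A=\tilde A=A_\sigma$. Taking $s=1$ in Lemma 5.2 and using (5.10) proves part 2 of the theorem.

**The amplitude.** From now on $\alpha=2\Delta<1$.

**Lemma 5.3.** *For $w\ge1$ and $A\in L^{p'}(\mathcal F_w)$, the limit*
$$
\kappa(A)=\lim_{s\to\infty}s^\Delta E\big[Ae^{-i\omega\Lambda_s}\big]
$$
*exists. For $s\ge w$, with $C$ independent of $A$ and $w$,*
$$
\Big|\kappa(A)-s^\Delta E\big[Ae^{-i\omega\Lambda_s}\big]\Big|\le C\int_s^\infty t^{\Delta-1}E\big[|A|\,\mathcal E_{t,t}\big]\,dt .\tag{5.12}
$$
*In particular $\kappa$ is continuous on $L^{p'}(\mathcal F_w)$. It is nonzero on some bounded local function.*

*Proof.* Let $A$ be smooth and $s\ge w$. Then $v_s=1$ on $(-w,w)$, so $D_{v_s-1}A=0$. The error in (5.9) is therefore at most $CE[|A|\mathcal E_{s,s}]$, with no derivative of $A$. Since $\lambda_0(0)=\frac12$, integrating (5.9) bounds the increments of $s^\Delta EB_s$ by the corresponding part of the integral in (5.12). That inequality extends to $L^{p'}(\mathcal F_w)$ by density. The integral converges because $\Delta+\delta<1$. This proves the first assertions.

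For the last one, take $A_\ell=e^{i\omega\Lambda_\ell^0}$. By (5.4), the corresponding $EB_\ell$ tends to $1$ as $\ell\to\infty$. By (5.8), the integrating factor of (5.9) on $[\ell,s]$ is comparable to $(s/\ell)^\Delta$. So for large $\ell$ and $s=\ell^2$,
$$
\big|E\big[A_\ell e^{-i\omega\Lambda_s}\big]\big|\ge c\,\ell^{-\Delta}.
$$
Obtain $A$ from $A_\ell$ by restricting the integral defining $\Lambda_\ell^0$ to $(-s,s)$. Then $|A|=1$, $A$ is $\mathcal F_s$-measurable, and $E|A-A_\ell|\le C\ell s^{-1+\delta}$. By (5.12),
$$
s^{-\Delta}|\kappa(A)|\ge c\,\ell^{-\Delta}-C\ell^{-1+2\delta},
$$
which is positive for large $\ell$. ∎

The function just found depends on both species. The next lemma removes the heavy particles by imitating each one with a tight cluster of $q$ light particles.

**Lemma 5.4.** *There is a step $\sigma$ with $\kappa(A_\sigma)\ne0$.*

*Proof.* Suppose not, and put $\nu(A)=\kappa(Ae^{-i\omega h(0)})$. Then $\nu(O_\chi(0)e^{i\xi(f)})=0$ for all real $f\in C_c^\infty$. Since $O_\chi(0)$ is a unimodular local function of $\xi$, density shows that $\nu$ vanishes on all local $L^{p'}$ functions of $\xi$.

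For complex $g\in C_c(\mathbb R)$, let $e_j$ be the $j$th elementary symmetric function of the numbers $g(y)$, $y\in\zeta$. We claim that
$$
\nu(Ae_j)=0\quad\text{for every local function }A\text{ of }\xi\text{ with all moments finite.}\tag{5.13}
$$
This holds for $j=0$. Assume it for $j$. By truncation, it suffices to prove it for $j+1$ when $A$ is bounded. Choose $W=(-w,w)$, with $w\ge1$, so that $A$ is $\mathcal F_w$-measurable and $W$ contains the $1$-neighborhood of the support of $g$. For $\epsilon<1$ define
$$
A^\epsilon(\xi)=\frac1{Z_\epsilon}\sum_{\substack{Q\subset\xi,\ |Q|=q\\ \operatorname{diam}Q<\epsilon}}g(\min Q)\,A(\xi\setminus Q),\qquad Z_\epsilon=z^q\int_{0=t_1<\dots<t_q<\epsilon}\ \prod_{i<k}|t_i-t_k|^b\,dt_2\cdots dt_q .
$$
By the induction hypothesis, $\nu(A^\epsilon e_j)=0$.

We now use (A2). Define a measure $\Pi$ on configurations $\Xi$ as follows. Sample the exterior of $W$ and $n=\mu(W)$, and restrict to $n\ge q$. Then integrate over interior configurations of charge $n-q$, with the weight in (A2) divided by the partition function for charge $n$. Let
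$$
\Phi(x)=e^{bV_W(x)}\prod_{x_i\in\Xi\cap W}|x-x_i|^{bq_i}.
$$
Write $\Xi_y$ for $\Xi$ with a heavy particle added at $y$. Write $\Xi_{y,\epsilon\mathbf t}$ for $\Xi$ with light particles added at $y+\epsilon t_1,\dots,y+\epsilon t_q$. For any bounded function $Y$ of the configuration, (A2) gives
$$
\begin{aligned}
(j+1)E[Ae_{j+1}Y]&=\iint g(y)\,(Ae_j)(\Xi)\,Y(\Xi_y)\,\Phi(y)^q\,dy\,d\Pi,\\
E[A^\epsilon e_jY]&=\iint g(y)\,(Ae_j)(\Xi)\,\Big\langle Y(\Xi_{y,\epsilon\mathbf t})\prod_{i=1}^q\Phi(y+\epsilon t_i)\Big\rangle\,dy\,d\Pi .
\end{aligned}\tag{5.14}
$$
Here $\langle\cdot\rangle$ averages over $0=t_1<\dots<t_q<1$ with density proportional to $\prod_{i<k}|t_i-t_k|^b$. The same identities hold for nonnegative $Y$ when $g$ and $A$ are replaced by their absolute values.

We first obtain a bound uniform in $\epsilon$. We have
$$
\prod_i\Phi(y+\epsilon t_i)\le\frac1q\sum_i\Phi(y+\epsilon t_i)^q .
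$$
Replacing the cluster by a heavy particle at one of its points changes $H$ by at most $q$, and so changes $\mathcal E_{s,s}$ by at most a constant factor. Therefore
$$
E\big[|A^\epsilon e_j|\,\mathcal E_{s,s}\big]\le CE\big[\mu(W)^{j+1}\mathcal E_{s,s}\big]\le Cs^{-1+\delta},
$$
uniformly in $\epsilon$. Put $Y=e^{-i\omega(h(0)+\Lambda_s)}$ with $s\ge w$. Then (5.12) and $\nu(A^\epsilon e_j)=0$ give
$$
s^\Delta\big|E[A^\epsilon e_jY]\big|\le Cs^{\Delta-1+\delta}.\tag{5.15}
$$

Now fix $s$ and let $\epsilon\to0$. Since $\psi_s=0$ on $W$, the function $Y$ depends on the particles in $W$ only through $\mu$. Hence $Y(\Xi_{y,\epsilon\mathbf t})\to Y(\Xi_y)$ for $y\ne0$. The function $\Phi$ belongs to $L^q(|e_j|\,d\Pi\otimes dy|_W)$, and translation in $y$ is continuous in that space. By Hölder's inequality, the second line of (5.14) converges to the first. So (5.15) holds with $(j+1)Ae_{j+1}$ in place of $A^\epsilon e_j$. Letting $s\to\infty$ proves (5.13).

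By (A1), the series $\sum_je_j=\prod_{y\in\zeta}(1+g(y))$ converges in $L^{p'}$. Hence $\nu$ vanishes on every $e^{i\xi(f_1)+i\zeta(f_2)}$ with real $f_1,f_2\in C_c^\infty$, and so on every bounded local function. This contradicts Lemma 5.3. ∎

To finish, use Lemma 5.2 with $A=\tilde A=A_\sigma$ and $s$ fixed. By the mean ergodic theorem, $\Gamma_s(R\,\cdot)\to|EB_s|^2$ weak-$*$ in $L^\infty$ as $R\to\infty$. By (5.10) and (5.11),
$$
R^{2\Delta}F(t)K_s(Rt)\longrightarrow c_0^2s^{2\Delta}F(t)|t|^{-2\Delta}\quad\text{in }L^1 .
$$
Every limit point of $R^{2\Delta}\int F(t)G_\sigma(Rt)\,dt$ is therefore within $Cs^{2\Delta-1+\delta}$ of
$$
c_0^2\,|s^\Delta EB_s|^2\int F(t)|t|^{-2\Delta}\,dt .
$$
Letting $s\to\infty$ proves part 1, with $c_\sigma=c_0^2|\kappa(A_\sigma)|^2$. ∎

### 5.4 The Proof of Theorem 3.1

Suppose first that the state is ergodic, and choose $\sigma$ with $\kappa=\kappa(A_\sigma)\ne0$. Let $f\ge0$ be smooth, supported in $[1,2]$, with integral $1$. Set
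$$
J_R^\pm=R^\Delta\int f(\pm t)\,O_\sigma(Rt)\,dt .
$$
By Theorem 2.2, these variables are bounded in $L^2$ and
$$
E\big[J_R^+\overline{J_R^-}\big]\longrightarrow c_\sigma\iint\frac{f(t)f(t')}{(t+t')^{2\Delta}}\,dt\,dt'>0.\tag{5.16}
$$

We must rule out that this correlation comes from rare events. For $0<\eta<1$ and $\ell=\eta R$, let
$$
I_R^\pm=\frac{c_0}{c_1}\,\kappa\,\eta^{-\Delta}\int f(\pm t)\,e^{i\omega(\Lambda_\ell(Rt)+h(Rt))}\,dt .
$$
This is bounded by $M_\eta=(c_0/c_1)|\kappa|\eta^{-\Delta}$. Apply Lemma 5.2 with $s=\ell$ and $\tilde A=e^{i\omega\Lambda_\ell}$, for which $\tilde B_\ell=1$. If $A=A_\sigma$, then $\Gamma_\ell=EB_\ell\sim\kappa\ell^{-\Delta}$. If $A=\tilde A$, then $\Gamma_\ell=1$. Let $F$ be the autocorrelation of $f$. As $R\to\infty$ we obtain
$$
\begin{aligned}
E|J_R^\pm|^2&\longrightarrow c_0^2|\kappa|^2\int F(t)|t|^{-2\Delta}\,dt,\\
E\big[J_R^\pm\overline{I_R^\pm}\big]&\longrightarrow\frac{c_0}{c_1}|\kappa|^2\eta^{-2\Delta}\int F(t)\,k_0(1,t/\eta)\,k_1(1,t/\eta)\,dt,\\
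E|I_R^\pm|^2&\longrightarrow\frac{c_0^2}{c_1^2}|\kappa|^2\eta^{-2\Delta}\int F(t)\,k_1(1,t/\eta)^2\,dt .
\end{aligned}
$$
By (5.10), (5.11) and $2\Delta<1$, the last two limits tend to the first as $\eta\to0$. Hence
$$
\lim_{\eta\to0}\ \limsup_{R\to\infty}\|J_R^\pm-I_R^\pm\|_2=0.\tag{5.17}
$$

Let $\widehat J_R^\pm$ be the point nearest to $J_R^\pm$ in the closed disc of radius $M_\eta$ about $0$. Then $|J_R^\pm-\widehat J_R^\pm|\le|J_R^\pm-I_R^\pm|$. By (5.16) and (5.17), we can fix $\eta$ so that
$$
T_R=\widehat J_R^+\,\overline{\widehat J_R^-}\qquad\text{satisfies}\qquad|T_R|\le M_\eta^2,\quad\liminf_{R\to\infty}\operatorname{Re}ET_R>0 .
$$

For a bounded interval $W$, consider the closed subspace
$$
\mathcal K_W=\big\{e^{i\omega\xi(W)}Y:\ Y\in L^2\text{ is a function of }\xi|_{W^c}\big\}.
$$
These subspaces decrease as $W$ grows. Their intersection $\mathcal K$ is closed and invariant under translations.

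Let $W=[-w,w]$. For large positive $x$, the variable $O_\sigma(x)$ is $e^{i\omega\xi((0,w])}$ times a function of $\xi|_{W^c}$. For large negative $x$, it is $e^{-i\omega\xi([-w,0])}$ times such a function. Projection onto a disc about $0$ commutes with rotations. So $T_R\in\mathcal K_W$ for all large $R$.

A weak limit point $T$ of $T_R$ therefore lies in $\mathcal K$, and $ET\ne0$. By the mean ergodic theorem, averages of translates of $T$ converge to the constant $ET$. Thus $1\in\mathcal K$. This says that $e^{2\pi i\xi(W)/q}$ is a function of $\xi|_{W^c}$ for every $W$, as required.

Now consider a general admissible state. By Theorem 1.1, the conclusion holds in almost every ergodic component. Let $\mathbf Q$ be the law of $\xi$ in the component. It is recovered from ergodic averages of $\xi$ far to the right of $W$, so it is a function of $\xi|_{W^c}$.

Put $Y=e^{i\omega\xi(W)}$ and $Y'=E[Y\mid\xi|_{W^c}]$. For each event $D$ in a countable algebra generating the $\sigma$-field of $\xi|_{W^c}$, we have $E[(Y-Y')\mathbf 1_D\mid\mathbf Q]=0$. So $Y'$ is also a version of the conditional expectation under almost every $\mathbf Q$, where it equals $Y$. Hence $Y=Y'$ almost surely. ∎

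### 5.5 The Proof of Corollary 3.2

By (A2), an interval of length $q$ contains a heavy particle with positive probability in almost every ergodic component. So there are almost surely infinitely many heavy particles.

Let $W_j\supset W$ be intervals increasing to $\mathbb R$. Condition on $\xi|_{W^c}$, on the whole configuration outside $W_j$, and on $\mu(W_j)$. These data determine
$$
n_j=\xi(W)+q\,\zeta(W_j).
$$
By (A2), the conditional law of $\xi|_W$ has an almost everywhere positive density on $k$-point configurations whenever $k\le n_j$ and $k\equiv n_j\pmod q$. It has no other mass.

For each $j$, the law of $\xi|_W$ given only $\xi|_{W^c}$ is a mixture of these laws, and so it is absolutely continuous. By Theorem 3.1 it is carried by one residue class. Since $n_j\to\infty$ almost surely, its density is positive almost everywhere for every $k$ in that class. ∎
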